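# On the tractability of the generating and covering functionals of morphologically processed random sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bernoulli germ process has a closed-form generating functional after a dilation, and a closed-form covering functional after an erosion. We ask which operators keep both functionals tractable, and answer the question for local translation-invariant binary operators on $\mathbb Z^d$ and periodic rational intensities. If the window of the operator is collinear, both functionals are computable in polynomial time. Otherwise one of them is #P-hard to compute exactly, for every intensity with a suitable period lattice that lies outside an algebraic hypersurface. Some exceptional set is unavoidable, but hardness holds at every constant intensity for rank-order filters and eroded germ–grain models with non-collinear windows. A single functional admits no comparable criterion. For the union of one dilation and one erosion in the plane, tractability of the generating functional is undecidable unless #P is solvable in polynomial time. Under the exponential time hypothesis, one such model is neither tractable nor #P-hard.

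*Keywords:* Random sets; Germ–grain models; Mathematical morphology; #P-hardness; Undecidability

## 1. Introduction

Let $P\subset\mathbb Z^d$ contain each site $p$ independently with probability $\lambda(p)$, and let $\xi_p$ be the indicator of $p\in P$. Throughout, the *intensity* $\lambda$ takes rational values in $(0,1)$ and is periodic under a subgroup of finite index. We study random sets of the form

$$X=\psi(P)=\{a\in\mathbb Z^d : f((\xi_{a+b})_{b\in W})=1\},$$

where $W$ is a finite set, the *window* of $\psi$, and $f$ is a Boolean function that depends on all its variables. The dilation $P\oplus G$ is the stationary fixed-grain binomial germ–grain model when $\lambda$ is constant. Other examples are the erosion $P\ominus B=\{a:a+B\subseteq P\}$, openings, closings, median filters and hit-or-miss transforms.

The law of $X$ is specified by either its *generating functional* or its *covering functional*,

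$$Q_X(A)=\Pr(X\cap A=\emptyset),\qquad R_X(A)=\Pr(A\subseteq X),$$

where $A$ is a finite test set. Sidiropoulos [1] observed that $Q_X$ is the convenient specification for dilations and $R_X$ the convenient one for erosions, so that morphological processing calls for both. He also showed that Moebius inversion, even in its fast form, converts one to the other at exponential cost. That is the cost of a generic algorithm, and it leaves room for particular models with shortcuts. This suggests a question: *for which operators are both functionals of $\psi(P)$ tractable?*

Here $\psi$ and $\lambda$ are fixed, and the only input is the list $A$. A function is *#P-hard* if every counting problem in #P can be solved in polynomial time with calls to it.

Recursive methods are available in one dimension [2,3], and short block probabilities are known for many cellular automata [4]. Dimension alone does not force hardness: for a determinantal process with a banded kernel, both functionals are determinants in every dimension [5]. On the negative side, the NP-completeness proof in [1] lets the grain vary from site to site. The planar Holant dichotomies [6,7] and the hardness results for bootstrap percolation [8] let the input be a graph. In our setting there is one constraint in one orientation, and the way its copies overlap is dictated by $W$.

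Several of our tools are borrowed. Interpolation on sparse and planar graphs follows [9,10]. The two normal forms of a $2\times2\times2$ tensor are from [11], and were applied to counting in [12]. The factorization test in Lemma 3 is from [13]. Section 3 uses the zigzag paths of domino snake problems [14], and padding in the manner of [15,16]. Its closest predecessor is [17], where tractability is shown to be undecidable for counting problems on arbitrary planar networks.

Section 2 proves the dichotomy for the pair of functionals. Section 3 shows that there is no effective dichotomy for one of them alone. Section 4 concludes.

## 2. A non-collinear window makes one of the two functionals #P-hard

**Theorem 1.** *Let $X=\psi(P)$, where $\psi$ has window $W$.*

*(i) If $W$ lies on a line, then $Q_X$ and $R_X$ are computable in polynomial time.*

*(ii) Otherwise there is a finite-index subgroup $\Gamma\subseteq\mathbb Z^d$ such that one of $Q_X,R_X$ is #P-hard for every $\Gamma$-periodic intensity outside the zero set of a nonzero polynomial.*

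*If $\psi$ is increasing, then (ii) holds for $R_X$ whenever $\psi$ is not an intersection of two non-constant operators with disjoint windows, and for $Q_X$ whenever it is not a union of two such operators.*

For $h\in\{f,1-f\}$, let $h_a$ be the value of $h$ on the window $a+W$, and put

$$Z_h(A)=\mathbb E\prod_{a\in A}h_a .$$

Thus $R_X=Z_f$ and $Q_X=Z_{1-f}$. The proof of (ii) needs three lemmas, in which $W$ is not collinear. The first finds translates of $W$ that touch in single sites.

**Lemma 1.** *There are independent vectors $v,w$ such that, with $\Lambda=\mathbb Zv+\mathbb Zw$, the set $\Lambda\cap(W-W)$ is either*

$$\{0,\pm v,\pm w\}\quad\text{or}\quad\{0,\pm v,\pm w,\pm(v+w)\}.$$

*Each nonzero element $u$ of this set is a difference of exactly one pair of points of $W$, written $u=b(u)-b(-u)$. Both points are vertices of $\operatorname{conv}W$.*

**Proof.** Take a linear map $\pi:\mathbb R^d\to\mathbb R^2$ that is injective on $W$ and keeps it non-collinear. Let $\Omega=\operatorname{conv}\pi(W-W)$. Choose $v,w\in W-W$ so that $\pi v,\pi w$ are vertices of $\Omega$ and maximize $|\det|$ on $\Omega\times\Omega$.

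In the basis $\pi v,\pi w$ we then have $\Omega\subseteq[-1,1]^2$, and $\Omega$ cannot contain both $(1,1)$ and $(1,-1)$. Replacing $w$ by $-w$ if necessary gives the two cases. Each listed nonzero vector projects to a vertex of $\Omega$. A vertex of a Minkowski sum has a unique decomposition, and its summands are vertices. □

Put $(v_1,v_2,v_3)=(v,-v,w)$ in the first, *square*, case, and $(v_1,v_2,v_3)=(v,w,-v-w)$ in the second, *triangular*, case. In both cases $v_i-v_j\notin W-W$ for $i\ne j$, so the three points $b(v_i)$ are distinct.

Given $\ell_1,\ell_2,\ell_3\ge2$, we draw a honeycomb in $\Lambda$. Its *positive junctions* form the lattice generated by the vectors $\ell_iv_i-\ell_jv_j$. An edge of type $i$ runs, in steps of $v_i$, from each positive junction $o$ to the *negative junction* $o+\ell_iv_i$. In the square case this is a brick wall. By Lemma 1, two points of the drawing have overlapping windows only if they are consecutive on an edge, and then they share exactly one site. No site is in three windows. For a subset $A$ of the drawing, $Z_h(A)$ is therefore a tensor contraction over the shared sites.

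Suppose that $\lambda$ is invariant under all $Nv_i$ and all $\ell(v_i-v_j)$, where $N\ge1$ and $\ell\ge2$. We use lengths $\ell_i\equiv\ell\pmod N$. A junction $o$ of sign $\sigma$ then carries the tensor

$$\Phi^\sigma(x_1,x_2,x_3)=\mathbb E\,[\,h_o\mid \xi_{o+b(\sigma v_i)}=x_i,\ i=1,2,3\,].$$

It has three *arms* $(\sigma,i)$. Along the arm with direction $u=\sigma v_i$, the shared sites are $z_t=o+tu+b(u)$. Define

$$H_t(x,y)=\mathbb E\,[\,h_{o+tu}\mid \xi_{z_{t-1}}=x,\ \xi_{z_t}=y\,],\qquad D_t=\operatorname{diag}(1-\lambda(z_t),\lambda(z_t)),$$

$$T=D_0H_1\cdots D_{N-1}H_N,\qquad K=D_0H_1\cdots H_{\ell-1}D_{\ell-1},\qquad \eta=D_0(1,1)^{\mathsf T}.$$

A complete edge of length $\ell+tN$ contributes the matrix $T^tK$. A *stub*, consisting of the first $tN$ points of the arm, contributes the vector $T^t\eta$. The opposite arm $(-\sigma,i)$ has $K^{\mathsf T}$ in place of $K$.

For $y\in\mathbb C^2$, contracting $\Phi^\sigma$ with $y$ on arm $i$ leaves a $2\times2$ matrix. Its determinant $q(y)$ is a quadratic form. Let $q'$ be the form of the opposite arm. We call $y\ne0$ *resonant* on the arm if there is $y'\neq0$ with

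$$q(y)=0,\qquad q'(y')=0,\qquad y'^{\mathsf T}K^{-1}y=0 .$$

**Lemma 2.** *$Z_h$ is #P-hard if the following conditions hold.*

*(a) On every arm, $K$ is invertible, the eigenvalues of $T$ have distinct nonzero moduli, and $\eta$ is not an eigenvector of $T$.*

*(b) None of the forms $q$ is identically zero.*

*(c) For some $\sigma$ and some $i\ne j$, there are no resonant vectors on the arms $(\sigma,i)$ and $(\sigma,j)$ whose joint contraction with $\Phi^\sigma$ is the zero vector.*

**Proof.** *Step 1: interpolation.* A *network* is a finite subgraph of the honeycomb, with $\Phi^\pm$ at its junctions, $K$ on its edges, and a vector on each unused arm. Suppose that these vectors come from a fixed finite set with algebraic entries. We show that the value of the network can be computed in polynomial time from $Z_h$.

Group the unused arms by arm type and by vector, and replace the vector of each group by a variable in $\mathbb C^2$. Replace the matrix on the edges of each type by a variable in $\operatorname{span}(K,TK)$, a space that contains every $T^tK$. The value becomes a polynomial in boundedly many two-dimensional variables. It is homogeneous in each, of known degree at most $m$, the total number of arms.

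The oracle evaluates this polynomial when each vector variable is some $T^t\eta$ with $0\le t\le m$, and each matrix variable is some $T^tK$ with $2m+2\le t\le3m+2$. These ranges keep opposing stubs apart. By (a), the $m+1$ choices for each variable are pairwise non-proportional. They therefore determine the polynomial, which we evaluate in a fixed number field.

*Step 2: paths realize arbitrary matrices.* Consider a path in the honeycomb. Placing a vector $z$ on the side arm of its $r$-th junction gives a matrix $M_r(z)$, linear in $z$. Let $K_r$ be the matrix of the next edge. By (b), some $M_r^0=M_r(z)$ is invertible. Put $C_1=I$, $C_{r+1}=C_rM_r^0K_r$, and

$$\mathcal A_r=\{C_rM_r(z)(M_r^0)^{-1}C_r^{-1}:z\in\mathbb C^2\}.$$

This space is spanned by $I$ and one other matrix, so it is an algebra. Its invertible elements form a connected algebraic group $\mathcal G_r$. The matrices realized by the first $k$ junctions and edges include all of $\mathcal G_1\cdots\mathcal G_k\,C_{k+1}$.

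Call three consecutive junctions a *good triple* if the path crosses the middle one through the two arms named in (c). We claim that the three algebras of a good triple have no common eigenvector. Suppose that $x$ is one, and choose $x'\ne0$ with $x'^{\mathsf T}x=0$. For each of the three junctions put

$$y_r=(C_rM_r^0)^{-1}x,\qquad y_r'=C_r^{\mathsf T}x'.$$

Then $y_r'^{\mathsf T}M_r(z)y_r=0$ for all $z$. Hence $y'_r$ and $y_r$ are zeros of the forms of the incoming and outgoing arms. Also $y_{r+1}'^{\mathsf T}K_r^{-1}y_r=x'^{\mathsf T}x=0$. So both vectors at the middle junction are resonant, contrary to (c).

The three groups of a good triple thus generate a closed connected group that contains the scalars and has no invariant line. By the Lie–Kolchin theorem, this group is $GL_2(\mathbb C)$.

The Zariski closures of $\mathcal G_1\cdots\mathcal G_k$ in $GL_2$ form an increasing chain of irreducible sets. If the dimension does not grow across a good triple, the closure is stable under its three groups, and so equals $GL_2$. After four disjoint good triples, the product therefore contains a dense open set. After eight it contains every invertible matrix, since the product of two dense open subsets of $GL_2$ is the whole group. For an algebraic target matrix, the side vectors can be chosen algebraic.

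*Step 3: reduction.* By (b), one slice of $\Phi^+$ can be made the identity by changes of basis on its arms, and the other slice is then not scalar. Put that slice in Jordan form. This shows that $\Phi^+$ is equivalent, under changes of basis, to one of two tensors: the indicator of $x_1=x_2=x_3$, or the indicator of $x_1+x_2+x_3\le1$.

With the matrix $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ on the edges and $(1,1)$ on unused arms, the first tensor counts vertex covers. With $I$ on the edges and $(1,0)$ on unused arms, the second counts matchings. Both problems are #P-complete for planar graphs of maximum degree three [10].

Such a graph has a drawing of polynomial size in the square grid [18]. Magnify it by a large constant and trace it in the honeycomb, with its vertices at positive junctions. Each grid edge now has a wide corridor in which the path can detour along the sides of hexagons. Every hexagon has a corner of the kind named in (c). We can thus make each path consist of pieces of bounded length, each containing eight disjoint good triples.

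By Step 2, one piece of each path realizes the required edge matrix together with the changes of basis, and the other pieces realize $I$. There are finitely many shapes of pieces and finitely many targets. A fixed finite set of side vectors therefore suffices, and Step 1 applies. □

It remains to choose between $f$ and $1-f$. Identify $h$ with its multilinear polynomial. For $b\neq b'$, let $h_{xy}$ be its restriction to $x_b=x$, $x_{b'}=y$, and put

$$\Delta_{bb'}(h)=h_{00}h_{11}-h_{01}h_{10}=h\,\partial_b\partial_{b'}h-\partial_bh\,\partial_{b'}h .$$

Call $h$ *blocked* if it vanishes wherever a certain parity of two literals equals 1, or wherever a certain majority of three literals equals 1. The literals must involve distinct variables.

**Lemma 3.** *If $h$ is irreducible, no $\Delta_{bb'}(h)$ is the zero polynomial. One of $f,1-f$ is irreducible and is either unblocked or itself a majority of three literals.*

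**Proof.** If $\Delta_{bb'}(h)=0$, an irreducible $h$ divides one of the nonzero polynomials $\partial_bh$, $\partial_{b'}h$. This is impossible, since each lacks a variable of $h$.

Factors of a multilinear polynomial have disjoint variables. If both $f$ and $1-f$ factor, we obtain two proper bipartitions of $W$, and some pair $b,b'$ is separated by both. Then $\Delta_{bb'}(f)=\Delta_{bb'}(1-f)=0$. The difference of these polynomials is $\partial_b\partial_{b'}f$, so $\partial_bf\,\partial_{b'}f=0$, a contradiction. Hence one of $f,1-f$ is irreducible.

Next suppose that $h$ is blocked and $1-h=g_1g_2$. One factor, say $g_1$, contains at most one of the two or three distinguished variables. Every assignment to its variables extends to a zero of $h$, so $g_1$ never vanishes on the Boolean cube. Since $g_1g_2$ takes only the values 0 and 1, $g_1$ is constant. Thus the complement of a blocked function is irreducible.

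This settles the lemma unless both $f$ and $1-f$ are blocked. In that case each vanishes on a prescribed half of the cube, so $f$ is itself a parity of two literals or a majority of three. The former is excluded because $|W|\ge3$. □

**Proof of Theorem 1.** For (i), points of $A$ on different lines parallel to $W$ have disjoint windows. Process the points on each line in order, retaining the values of the boundedly many sites that are shared with later windows. This dynamic program takes polynomial time.

For (ii), take $h$ from Lemma 3. For the last assertion of the theorem, take instead the monotone function $h=f$ or $h=1-f$ in question. It is irreducible, because the factors of a Boolean function can be scaled to be Boolean.

*The period.* Let $\ell=3$, and let $\Lambda_0\subseteq3\Lambda$ be generated by the vectors $3(v_i-v_j)$. Each $v_i$ has order $N$ modulo $\Lambda_0$, where $N=6$ in the square case and $N=9$ in the triangular case. The group $\mathbb Z^d/\Lambda_0$ is residually finite, and $(\Lambda+W)/\Lambda_0$ is finite. So there is a finite-index $\Gamma\supseteq\Lambda_0$ that induces no additional congruences on $\Lambda+W$. We regard the values of a $\Gamma$-periodic intensity as real variables.

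The elements of $\Lambda\cap(W-W)$ are distinct modulo $3\Lambda$, so the sites of one window carry different variables. Moreover, along an arm, suppose that $o+t'u+b\equiv z_t$ with $b\in W$. Then $b(u)-b\in\{0,u,-u\}$, and $-u$ is impossible because $2u\notin W-W$. The site in question is therefore $z_{t'}$ with $t'\equiv t$, or $z_{t'-1}$ with $t'-1\equiv t\pmod N$. Consequently $\lambda(z_0),\lambda(z_1),\lambda(z_2)$ are distinct variables. They enter $T$ and $K$ only through $D_0,D_1,D_2$, and they do not enter the tensors at the two ends of the edge.

*Conditions (a) and (b).* Each $\det H_t$, and each $q(1-\mu,\mu)$, is a value of some $\Delta_{bb'}(h)$. By Lemma 3, for almost all intensities every $H_t$ is invertible and (b) holds.

The positions of the zeros of $H_t$ depend only on $h$ and the direction. There is at most one zero, since an invertible $H_t$ with two zeros would mean that $h$ is blocked by a parity. If $h$ is monotone, the same conclusion holds and more: a zero off the diagonal, or two on it, would force a zero row or column. Call a direction *triangular* if its matrices have a zero off the diagonal, and *full* otherwise.

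In a full direction, $T$ and $H_1D_1H_2$ are positive matrices, so the eigenvalues of $T$ have distinct moduli by Perron's theorem. In a triangular direction both matrices have exactly one zero. The ratio of the diagonal entries of $T$ is then a strictly monotone function of $\lambda(z_1)$, and is almost never 1.

Write $T=D_0H_1D_1M$. Since $M\eta$ is positive, the direction of $T\eta$ is an injective function of $\lambda(z_1)$. Hence $\eta$ is almost never an eigenvector, and (a) holds almost everywhere.

*Condition (c).* Put $J=(H_1D_1H_2)^{-1}$. The forms $q,q'$ have finitely many zeros $y,y'$ up to scale, and these do not depend on $\lambda(z_0)$ or $\lambda(z_2)$. We have

$$y'^{\mathsf T}K^{-1}y=\sum_{\alpha,\beta}\frac{y'_\beta J_{\beta\alpha}y_\alpha}{D_2(\beta,\beta)\,D_0(\alpha,\alpha)} .$$

The four reciprocals are linearly independent functions of $\lambda(z_0),\lambda(z_2)$. For almost all intensities, therefore, resonance requires all four numerators to vanish. This is impossible in a full direction. In a triangular direction it forces $y$ to be one particular coordinate vector.

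Suppose that (c) fails at such an intensity. Then all three directions are triangular, which already excludes monotone $h$. Furthermore, there are bits $a_1,a_2,a_3$ such that $\Phi^+(x)=0$ whenever $x_i=a_i$ for two indices $i$. So $h$ is blocked, and is therefore a majority of three literals.

The square case needs four distinct points $b(\pm v),b(\pm w)$. We are thus in the triangular case, and the three directions correspond to the three pairs of variables. Two of the literals have the same sign, and the direction of that pair is full. This is a contradiction.

The set on which (a), (b) or (c) fails is semialgebraic and has measure zero. It therefore lies in the zero set of a nonzero polynomial, and Lemma 2 applies outside that set. □

An exceptional set cannot be avoided. If $f$ is the parity of its variables and $\lambda\equiv\frac12$, the pixels of $X$ are independent fair bits. Then $Q_X(A)=R_X(A)=2^{-|A|}$, whatever the window.

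### 2.1. Ramifications: constant intensity

The exceptional set in Theorem 1 may contain constant intensities. For several standard operators we can treat all of these directly.

**Corollary 1.** *Let $\lambda$ be constant.*

*(i) Let $W$ be non-collinear, and let $a\in X$ exactly when $a+W$ contains at least $k$ germs, where $1\le k\le|W|$. Then $R_X$ is #P-hard if $k<|W|$, and $Q_X$ is #P-hard if $k>1$.*

*(ii) If $X=(P\oplus G)\ominus B$, where $|B|\ge2$ and $B-G$ is non-collinear, then $Q_X$ is #P-hard.*

**Proof.** We first show that (a)–(c) hold, with $N=1$ and $\ell$ large, whenever $h$ is monotone and $\Delta_{bb'}(h)$ has no zero in the open unit cube for any two vertices $b,b'$ of $\operatorname{conv}W$.

On each arm, $H$ is invertible and monotone, so $T=DH$ is primitive. The rows of $H$ are comparable and distinct, so $H\eta$ has unequal entries and $\eta$ is not an eigenvector of $T$. This gives (a). The forms $q$ do not vanish at positive vectors, which gives (b).

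As $\ell\to\infty$, the normalized matrix $K=T^{\ell-1}D$ tends to $pp'^{\mathsf T}$ with $p,p'$ positive. The normalized quantity $y'^{\mathsf T}\operatorname{adj}(K)\,y$ tends to $\det(y',p')\det(y,p)$. This limit is nonzero when $y,y'$ are nonzero vectors with $q(y)=q'(y')=0$. Hence there is no resonance for large $\ell$, and (c) holds.

For (i), let $p_j$ be the probability that the $|W|-2$ other variables sum to $j$. This sequence is log-concave, and

$$\Delta_{bb'}(f)=\sum_{j\ge k-1}(p_{j+1}p_{k-2}-p_jp_{k-1}).$$

Every term is at most 0. If $k<|W|$, the term $j=|W|-2$ is negative. Exchanging zeros and ones gives the statement about $Q_X$.

For (ii), $f$ is a conjunction of distinct clauses of equal size, one on each set $\beta-G$ with $\beta\in B$. A vertex of $\operatorname{conv}W$ lies in exactly one clause. If $b,b'$ lie in different clauses, then $\partial_b\partial_{b'}f\ge0$, and

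$$\Delta_{bb'}(1-f)=-(1-f)\,\partial_b\partial_{b'}f-\partial_bf\,\partial_{b'}f<0 .$$

If they lie in the same clause, then $1-f=\alpha+\gamma(1-x_b)(1-x_{b'})$, where $\alpha,\gamma$ are positive on the open cube. So $\Delta_{bb'}(1-f)=\alpha\gamma>0$. □

The case $k=1$ shows that, for every non-collinear grain, Moebius inversion of the closed-form generating functional of the stationary germ–grain model is #P-hard. For median filters with non-collinear windows, both functionals are hard. Part (ii) includes closings by non-collinear structuring elements.

## 3. Tractability of a single functional is undecidable

Among increasing operators with non-collinear windows, Theorem 1 leaves the status of $Q_X$ open for unions of operators with disjoint windows. We now show that this case has no effective classification, even for

$$X=(P\oplus G)\cup(P\ominus B),\qquad G,B\subset\mathbb Z^2\text{ finite}. \tag{1}$$

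**Theorem 2.** *From a Turing machine one can compute $G$ and $B$ with the following properties. If the machine halts on the empty input, the generating functional of (1) is #P-hard for every constant intensity. If it does not halt, that functional is computable in polynomial time for every periodic intensity. Hence tractability of $Q_X$ is undecidable, unless all of #P is computable in polynomial time.*

**Theorem 3.** *Assume that some #P function is not computable in time $2^{n^{o(1)}}$, as follows from the exponential time hypothesis. Then there are $G,B$ such that, for every constant intensity, the generating functional of (1) is neither computable in polynomial time nor #P-hard.*

### 3.1. Preliminaries

Norms in this section are maximum norms. A *wiring system* consists of a finite set of colours, a set of *illegal* triples $(c,c',u)$ with $1\le|u|\le2$, and a set of *link* triples with $|u|=1$. Both sets are closed under $(c,c',u)\mapsto(c',c,-u)$. We assume that some link is not illegal.

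A cell $z$ of colour $c$ and a cell $z+u$ of colour $c'$ form the triple $(c,c',u)$. A *configuration* is a finite partial colouring of $\mathbb Z^2$ with no illegal triple. Its *graph* joins the pairs of cells that form links.

**Lemma 4.** *From a wiring system one can compute $G$ and a non-collinear $B$ such that (1) has the following properties.*

*(i) If every connected configuration with at most $n$ cells has a graph of treewidth at most $\omega$, then $Q_X(A)$ is computable for $|A|\le n$ in time $2^{O(\omega)}$ times a polynomial in the input length.*

*(ii) For constant $\lambda$, from a configuration with graph $\Theta$ one can compute in polynomial time a set $A$ with $Q_X(A)=(1-\lambda)^{|A-G|}\,Y(\Theta)$. Here*

$$Y(\Theta)=\sum_{U\subseteq V(\Theta)}(-1)^{|U|}\lambda^{|B||U|-e(U)},$$

*and $e(U)$ is the number of edges inside $U$.*

**Proof.** *Encoding colours by position.* Replace each colour by 36 copies, and give a cell $z$ the copy indexed by $z$ modulo 6. Number the new colours $1,\dots,\kappa$. Put $\rho_c=(4^c,0)$ and $S=20\cdot4^\kappa$, and encode a cell $z$ of colour $c$ by the point $Sz+\rho_c$.

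Call $Su+\rho_{c'}-\rho_c$ *allowed* if $1\le|u|\le5$, $c\ne c'$, and $(c,c',u)$ is not illegal. Such a vector determines its triple. Let $E$ be the set of allowed vectors that come from links. Let $F$ be the set of nonzero vectors of norm at most $5S$ that are not allowed. The code of a configuration has no difference in $F$, and its differences in $E$ reproduce its graph.

Conversely, let $A_0$ have at least three points, have no difference in $F$, and be connected by differences in $E$. We claim that its $E$-graph is the graph of a configuration.

For $a\in A_0$, let $\mathcal N(a)$ be the set of points of $A_0$ within distance $2.5S$ of $a$. All differences between distinct points of $\mathcal N(a)$ are allowed. Modulo $S$, each other point of $\mathcal N(a)$ thus has the form $a+\rho_{c'}-\rho_c$. A sum of three vectors $\rho_c$ determines its summands, even modulo $S$. It follows that the pairs $(c,c')$ of any two such points agree in exactly one coordinate, and hence that all these pairs agree in the same coordinate. So, modulo $S$,

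$$\mathcal N(a)\subseteq y+\varepsilon\{\rho_1,\dots,\rho_\kappa\}$$

for some $y$ and some sign $\varepsilon$. Any three points of $\mathcal N(a)$ determine $y$ modulo $S$ and $\varepsilon$.

If $a,a'$ are $E$-adjacent, then $\mathcal N(a)$ and $\mathcal N(a')$ share three points. So $y$ and $\varepsilon$ are the same throughout $A_0$, and $\varepsilon(A_0-y)$ is the code of a set of coloured cells. Two of these cells at distance at most 2 have an allowed difference, so they are distinct and do not form an illegal triple. This proves the claim.

*Realizing $E$ and $F$.* Write $E=\{\pm e_1,\dots,\pm e_\nu\}$; the copying of colours ensures $\nu\ge2$. Put $r_i=(i,i^2)$ and $L=2\nu^2+1$, and let

$$B=\{r_0\}\cup\{r_i,\ r_i+Le_i:1\le i\le\nu\},$$

$$G=LF\ \cup\ \{b'-2b'':b',b''\in B,\ b'\not\equiv b''\bmod L\}.$$

Note that $r_0=0$, and that $r_k+r_i\not\equiv2r_j\pmod L$ for $i\ne j$. Therefore $(B+G)\cap L\mathbb Z^2=LF$. Also, $B+G$ contains every element of $B-B$ outside $L\mathbb Z^2$.

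The event $X\cap A=\emptyset$ requires that $A-G$ contain no germ. Given this, the condition $a+B\not\subseteq P$ is automatic unless $a$ belongs to

$$A^*=\{a\in A:A\cap(a+B+G)=\emptyset\}.$$

The sets $A^*+B$ and $A-G$ are disjoint, so inclusion–exclusion gives

$$Q_X(A)=\prod_{p\in A-G}(1-\lambda(p))\ \sum_{U\subseteq A^*}(-1)^{|U|}\prod_{p\in U+B}\lambda(p). \tag{2}$$

No difference of points of $A^*$ lies in $B+G$. Hence two sets $a+B$ and $a'+B$, with distinct $a,a'\in A^*$, overlap exactly when $a-a'\in LE$. They then share one site, and no site lies in three of them. The sum in (2) is thus the partition function of a two-state system on the overlap graph.

Each component of this graph with at least three vertices is a translate of some $LA_0$, with $A_0$ as in the claim. Dynamic programming on a tree decomposition now gives (i). For (ii), take $A$ to be $L$ times the code of the configuration. Then $A^*=A$, and (2) is the stated formula. □

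### 3.2. Wiring a Turing machine

Let a one-tape machine take $\tau(j)\le\infty$ steps on the input $1^j$. Let $\theta(n)$ be the largest $j\le n$ with $\tau(j)\le n$, or 0 if there is none.

**Lemma 5.** *From the machine one can compute a wiring system with the following properties.*

*(i) Every configuration with at most $n$ cells has a graph of treewidth $O(\theta(n)+1)$.*

*(ii) Let $s$ be odd and exceed $j$ and $\tau(j)$ for all $j\le r$. Take a finite part of a honeycomb with $r$ rows, and insert $s^2$ vertices in every edge. Every induced subgraph of the result is the graph of a configuration, which can be constructed in time polynomial in $s$ and the size of that part.*

**Proof.** Put $u_1=(1,0)$, $u_2=(0,1)$ and $u_3=(-1,-1)$, with indices modulo 3. The colours are two junction colours, $+$ and $-$, and *tiles* of three types. For a tile of type $i$, "east" means $u_{i+1}$ and "north" means $u_{i+2}$.

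*Blocks.* Each tile has four flags (left, right, bottom, top) and points either east or west. We impose the following rules on neighbouring tiles of the same type.

- Horizontal neighbours have the same bottom and top flags, and point the same way.
- Vertical neighbours have the same left and right flags, and point opposite ways.
- A tile has no neighbour on a flagged side.

Tiles with a bottom or top flag point east. A *block* is a rectangle of tiles of one type whose flags mark its border.

Add the usual tile layers for diagonal signals and for simulating a machine row by row [19], so that the following holds. Every block is a square of odd side $s$ and has a *level* $j\ge1$. A block with these parameters exists exactly when $s>\max\{j,\tau(j)\}$. Its bottom row and left column carry one *first mark* each, at position $j$ from their common corner. Its top row and right column carry one *second mark* each, at position $j'$ from their common corner. Here $j'=j$ for types 1 and 2, and $j'=j+1$ for type 3.

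*Links.* Link each tile to the neighbour of its own type at which it points, unless that side is flagged. If that side is flagged and the tile has no top flag, link it to its northern neighbour of the same type instead. Link a bottom-left tile to a $+$ cell immediately south-west of it, and a top-right tile to a $-$ cell immediately north-east of it.

By the three rules, each tile has at most one predecessor and one successor. Each junction has at most one link of each type. A path of tiles between two junctions runs from a $+$ to a $-$. Its first row fixes the columns in which all later rows turn, so it sweeps out a complete block. If this block has type $i$ and side $s$, the path has $s^2$ tiles and joins a $+$ at $o$ to a $-$ at $o-(s+1)u_i$.

*Seams.* At a $+$ junction, the bottom row of the block of type $i$ is parallel to the left column of the block of type $i-1$, at displacement $u_i-u_{i+2}$. Require a bottom tile of type $i$ and a left tile of type $i-1$ at this displacement to agree on the first mark, and on being the last tile of their row or column. Impose the mirror-image rule on top and right tiles, at displacement $u_{i+2}-u_i$, using the second mark. Any two blocks that meet at a junction then have the same side and the same mark position there.

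In a connected configuration, all blocks joining two junctions therefore have one side $s\le n$. They form the edges of a subgraph of a honeycomb, and the rest of the graph consists of pendant paths. The rows of this honeycomb are its zigzag lines of edges of types 1 and 2. The mark position is constant along such edges, and increases by one from each row to the next. It never exceeds $\theta(n)+1$. The subgraph thus occupies at most $\theta(n)+1$ consecutive rows, which proves (i).

For (ii), place a block on each edge of the honeycomb, with the level of its positive junction equal to the row number. The blocks occupy the interiors of the rhombi of a rhombille tiling. They are disjoint and separated by empty lines, so only the intended pairs of cells are subject to the rules. This is a configuration, and it remains one when cells are deleted. □

### 3.3. Proofs of Theorems 2 and 3

Apply Lemma 4 to the system of Lemma 5. On inputs of length $n$, the functional $Q_X$ is computable in time

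$$2^{O(\theta(n))}\,n^{O(1)}. \tag{3}$$

Now let $\lambda$ be constant. For a subset $A$ of the honeycomb that Section 2 constructs from the window $B$, inclusion–exclusion gives $Q_{P\ominus B}(A)=Y(\Theta)$, where $\Theta$ is the overlap graph of $A$. By the proof of Corollary 1(i), Lemma 2 applies to $Q_{P\ominus B}$ with $N=1$.

This constraint is symmetric in its variables, so all arms have the same $T$ and $K$. In Step 1 we may therefore use a single matrix variable for all edges, and any $m+1$ distinct, sufficiently large edge lengths. Choose lengths of the form $s^2+1$ with $s$ odd. Lemmas 5(ii) and 4(ii) turn each query into a query to $Q_X$.

The networks have polynomially many rows. Hence every #P function can be computed from $Q_X$ in time polynomial in

$$n+\max_{j\le n^c}\tau(j), \tag{4}$$

where $c$ depends on the function.

For Theorem 2, modify the given machine to treat its input as blank, so that $\tau$ is constant. If the constant is finite, (4) shows that $Q_X$ is #P-hard. If it is infinite, then $\theta=0$ and (3) is polynomial.

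For Theorem 3, take a machine with $2^{(\log j)^2}\le\tau(j)\le2^{O((\log j)^2)}$ for large $j$, with logarithms to base 2. Then $\theta(n)=O(2^{\sqrt{\log n}})$, and (3) is $2^{n^{o(1)}}$. If $Q_X$ were #P-hard, every #P function would be computable in such time. If $Q_X$ were computable in polynomial time, (4) would give every #P function an algorithm running in time $2^{O((\log n)^2)}$. Both conclusions contradict the assumption. □

## 4. Conclusions

Unless #P is solvable in polynomial time, a local translation-invariant operator keeps both functionals of every periodic Bernoulli process tractable exactly when its window is collinear. The barrier identified in [1] thus belongs to the models themselves, and no better implementation of Moebius inversion removes it. For a single functional there is no such geometric test: under the assumptions of Section 3, tractability is undecidable and intermediate complexity occurs.

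All of these results concern exact computation. For constant intensities, we have proved hardness for the operators of Corollary 1, and the parity example shows that it can fail for operators that are not increasing. We do not know whether it can fail, for both functionals at once, for an increasing operator with a non-collinear window.
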